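\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{cat}{Category}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Performance Bounds for Convex Classes of String Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the best performance guarantee obtainable in string optimization from a given number of evaluations of the objective. The feasible domain is arbitrary. The objective ranges over any class defined by strictly feasible linear inequalities, such as the set or string submodular functions. The answer is a quantity $\rho(Q)$ defined by a familiar impossibility argument, in which a good solution is planted in one fixed objective. Schemes with $o(Q)$ evaluations cannot beat $\rho(Q)$ by a constant. We prove the converse: $Q$ evaluations, times a factor independent of $Q$, suffice to reach $\rho(Q)-\epsilon$. For submodular classes this factor is polynomial in the string length, $1/\epsilon$ and the logarithm of the number of actions. Hence, in terms of evaluations, finding a good string is no harder than verifying a bound on the optimum, and every offline ratio is attainable online. For unrestricted strings and subquadratic budgets, we identify the optimal ratio as the value of a finite linear program and attain it in nearly linear time. Two applications quantify the role of assumptions past the horizon.
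\end{abstract}

\section{Introduction}
In sequential decision problems one must select a \emph{string} of at most $K$ actions, and the objective can usually be evaluated on only a small fraction of the candidates. One therefore settles for an approximate solution $\hat S$, often the greedy one. Its quality is established by an upper bound $B$ on the optimal value $f^*$, which gives
\[
\frac{f(\hat S)}{f^*}\geq\frac{f(\hat S)}{B}.
\]

Van Over, Li, Chong and Pezeshki \cite{vanover} seek such bounds under three requirements: the assumptions on the objective and its domain should be weak, the bound should be cheap to compute, and no string beyond the horizon should be evaluated. They give one bound with these properties. Their requirements raise a general question. Given the assumptions, the domain, and the strings that may be evaluated, what is the best guarantee that $Q$ evaluations can provide?

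Such questions have been answered one class at a time, by designing a scheme and then searching for a matching hard instance. The hard instance typically consists of a fixed objective with a small optimum, together with a random modification that has a large optimum and is rarely visible at any given string. We call this a \emph{planted family}. We show that planted families are the only obstruction. Whenever none exists, there is a system of linear upper bounds on the objective, and a scheme can be built from it.

\noindent\textbf{Main contributions:}
\begin{enumerate}
\item Planted families determine the optimal ratio for every domain, every evaluation budget and every strictly feasible convex class (Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}).
\item The same ratio is attainable against a changing sequence of objectives. If evaluations are confined to feasible strings, it is attainable with bandit feedback (Theorem~\ref{thm:online}).
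\item If each instance merely \emph{has} a short list of evaluations that bounds its optimum within a factor $\beta$, then a solution with ratio nearly $\beta$ can be found (Corollary~\ref{cor:equiv}).
\item Consider unrestricted strings over $n$ symbols. For budgets between $n\log n$ and $n^2$, the optimal ratio is the value of a linear program that does not depend on $n$. It is certified by a bound with the same separable form as that of \cite{vanover} (Theorem~\ref{thm:lp}).
\item We find the exact ratio when submodularity holds for only $d$ steps past the horizon (Theorem~\ref{thm:horizon}). We also prove a constant greedy ratio when the conditions of \cite{streeter} hold only within the horizon (Theorem~\ref{thm:prefix}).
\end{enumerate}
Items 1--3 count evaluations and make no claim about running time.

\section{Previous Work}
The closest results fall into three categories.

\begin{cat}\textbf{Bounds for Particular Classes}\end{cat}
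The greedy ratio $1-(1-1/K)^K$ of \cite{nwf} was refined by curvature in \cite{conforti} and carried over to strings in \cite{streeter,alaei,zhang}. These proofs append an optimal solution to a greedy one, so they use assumptions past the horizon. Liu, Chong and Pezeshki \cite{liu} stay within the horizon, but impose a condition relating the greedy string to the unknown optimal string. The bound $B_s$ of \cite{vanover} adds, over the stages, the largest value of a single feasible symbol.

\begin{cat}\textbf{Impossibility Results}\end{cat}
Planting goes back to Nemhauser and Wolsey \cite{nw}. Vondr\'ak's symmetry gap \cite{vondrak} is a general way to construct planted families of submodular functions. Matching schemes are known for particular classes \cite{svw,origin}, and \cite{threshold} uses finite linear programs to study the threshold for nonnegative DR-submodular functions. We know of no earlier result showing that a matching scheme exists for arbitrary domains and convex classes.

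\begin{cat}\textbf{General Principles}\end{cat}
Offline guarantees have been transferred to the online setting for linear objectives \cite{kkl}, for robust greedy schemes \cite{niazadeh}, and for classes that admit a linearization \cite{linearizable,feasiblelin}. In the last two works the linearization is a hypothesis. Lemma~\ref{lem:dual} shows that one always exists at the optimal ratio, if it may have a coordinate for each feasible string.

The strength of a planted family is a version of randomized certificate complexity \cite{aaronson}. Combining minimax duality with a weighting of candidates has precedents for statistical queries \cite{feldman} and for adversarial decision making \cite{lattimore,foster}; in \cite{foster} convexity also plays a central role. Our problem differs in that evaluations are exact and the benchmark is a fraction of the optimum. Theorem~\ref{thm:lp} draws on the design of auxiliary objectives by linear programming \cite{filmus,paccagnan}, and on the use of one learner per stage \cite{streeter}.

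\noindent\textbf{Organization:} Sections III and IV give the model and notation. Section V contains the general theorems and settles a question about curvature left undecided in \cite{vanover}. Section VI gives the applications, and Section VII concludes.

\section{Preliminaries for String Optimization}
Let $\bbS$ be a ground set of $n$ symbols. Strings are finite sequences of symbols, $|S|$ is the length of $S$, and $AC$ is the concatenation of $A$ and $C$. We set $f(\varnothing)=0$ and write $\Delta(Su)=f(Su)-f(S)$. We distinguish three finite sets of nonempty strings, $\bbT\subseteq\bbV\subseteq\bbD$.
\begin{enumerate}
\item $\bbT$ contains the \emph{feasible} strings. Their length is at most the horizon $K$, and $N=|\bbT|\geq3$.
\item $\bbV$ contains the strings on which $f$ may be evaluated.
\item $\bbD$ contains the strings on which $f$ is defined. Their length is at most $L$.
\end{enumerate}
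The problem is
\begin{equation}
\text{maximize } f(S)\quad\text{subject to } S\in\bbT,
\end{equation}
and its optimal value is $f^*$. Taking $\bbV=\bbT$ forbids evaluations past the horizon. For set functions, the members of these three sets are subsets of $\bbS$ instead of strings.

\begin{definition}
Prior knowledge about $f$ is a list of homogeneous linear inequalities among its values on $\bbD$. The \emph{class} $\cC\subseteq\mathbb{R}^{\bbV}$ consists of the restrictions to $\bbV$ of the functions that satisfy the list.
\end{definition}

\begin{definition}
A \emph{scheme} knows $\bbT$, $\bbV$ and $\cC$. It evaluates $f$ exactly at strings in $\bbV$, chosen adaptively and possibly at random, and returns $\hat S\in\bbT$. It has \emph{ratio} $\beta$ if $\Ex f(\hat S)\geq\beta f^*$ for all $f\in\cC$.
\end{definition}

\begin{definition}
A \emph{greedy string} $G_K=g_1\cdots g_K$ is built by appending at each stage a feasible symbol of largest increment. Its prefix of length $t$ is $G_t$, and $\delta_t=\Delta(G_t)$.
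\end{definition}

\section{Notation}
We write $\ip{b}{f}=\sum_S b(S)f(S)$ and $[x]_+=\max\{x,0\}$. The following quantity is the subject of the paper.

\begin{definition}
A \emph{planted family of strength $Q$} consists of a fixed function $h_0\in\cC$ and a finitely supported random function $h\in\cC$ such that $h^*\geq1$ always and
\[
\Pr[h(S)\neq h_0(S)]\leq 1/Q\quad\text{for every }S\in\bbV.
\]
We let $\rho(Q)$ be the infimum of $h_0^*$ over such families.
\end{definition}

The function $\rho$ is nondecreasing. If some member of $\cC$ has a positive optimum, taking $h=h_0$ shows that $\rho(Q)\leq1$.

We use one result from online learning. Suppose that there are $N\geq3$ options, with payoff vectors $u_1,u_2,\ldots$. The \emph{polynomial rule} chooses the distribution
\[
\nu_t(j)\ \propto\ \Big[\sum_{s<t}\big(u_s(j)-\ip{\nu_s}{u_s}\big)\Big]_+^{2\ln N-1},
\]
or the uniform distribution if all these weights vanish. For every payoff sequence with entries in $[-U,U]$, rescaling \cite[Corollary 2.1]{cbl} gives
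\begin{equation}\label{eq:regret}
\max_j\sum_{t=1}^Tu_t(j)\leq\sum_{t=1}^T\ip{\nu_t}{u_t}+5U\sqrt{T\ln N}.
\end{equation}
The rule does not need to know $U$.

\section{An Optimal Performance Bound}
\subsection{Main Results}
We first show that $\rho(Q)$ limits what any method can do. We then derive linear bounds from the absence of planted families, and turn these bounds into schemes.

\noindent\textbf{Assumptions:}\\
$\mathbf{A_1}$: (Convexity) $\cC$ is a convex cone.\\
$\mathbf{A_2}$: (Range) For some $M\geq1$, we have $0\leq f(S)\leq Mf^*$ for all $f\in\cC$ and $S\in\bbV$.\\
$\mathbf{A_3}$: (Margin) There are $\psi\in\cC$ with $\psi^*\leq1$ and $\kappa\in(0,1]$ such that $\psi+z\in\cC$ whenever $\|z\|_\infty\leq\kappa$.

\begin{remark}\label{rem:margin}
Every list of linear inequalities gives $\mathbf{A_1}$. For nonnegative objectives, $\mathbf{A_2}$ holds with $M=1$ if $\bbV=\bbT$. It holds with $M=L$ if all single symbols are feasible and $f(S)$ is at most the sum of the values of its symbols.

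For $\mathbf{A_3}$, take $\psi(S)=1-(1-|S|/L)^2$. Its increments are at least $1/L^2$, and they fall by $2/L^2$ with each added symbol. Thus $\kappa=1/(2L^2)$ works for any list of nonnegativity, monotonicity and diminishing-returns conditions, whether stated for prefixes, suffixes, subsequences or subsets. This includes the string submodular functions of \cite{vanover} and nonmonotone submodular set functions. Note also that $\ln N\leq K\ln(n+1)$.
\end{remark}

\begin{proposition}\label{prop:lower}
Assume $\mathbf{A_2}$, and let $0<\beta\leq1$.
\begin{enumerate}
\item (Optimization) If a scheme with at most $q$ evaluations has ratio $\beta$, then $\rho(Q)\geq\beta-(q+1)/Q$.
\item (Estimation) Suppose that, for every $f\in\cC$, a procedure with at most $q$ evaluations outputs a number $B\in[f^*,f^*/\beta]$ with probability at least $2/3$. Then $\rho(Q)\geq\beta$ for $Q>3q$.
\item (Verification) Suppose that every $f\in\cC$ has a list of $q$ strings in $\bbV$ such that each $\tilde f\in\cC$ agreeing with $f$ on the list has $\tilde f^*\leq f^*/\beta$. Then $\rho(Q)\geq\beta$ for $Q>q$.
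\end{enumerate}
\end{proposition}

\begin{proof}
This is the standard argument of \cite{nw,vondrak}. Take a planted family of strength $Q$.

1) Fix the random choices of the scheme and run it on $h_0$. With probability at least $1-(q+1)/Q$, the function $h$ agrees with $h_0$ on the evaluated strings and on the output. The run on $h$ is then identical, and $h(\hat S)/h^*\leq h_0^*$. Otherwise the ratio is at most one. Averaging gives $\beta\leq h_0^*+(q+1)/Q$.

2) Use the same random choices on $h$ and $h_0$. With probability at least $1/3-q/Q>0$, the runs coincide and both are correct. Then $1\leq h^*\leq B\leq h_0^*/\beta$.

3) With positive probability, $h$ agrees with $h_0$ on the list belonging to $h_0$. Then $1\leq h^*\leq h_0^*/\beta$.
\end{proof}

For $Q\geq1$ and $0<\epsilon<\rho(Q)$, set
\[
r=\rho(Q)-\epsilon,\quad \eta=\frac{\epsilon\kappa}{8},\quad
\Lambda=\frac1\eta,\quad \Gamma=\frac{4MQ}{\epsilon\eta^2}.
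\]
The next lemma gives each feasible string a linear upper bound. A prescribed average of these bounds is matched by a random feasible string. The size conditions in \eqref{eq:size} will let us estimate all the bounds from one sample.

\begin{lemma}\label{lem:dual}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$. For every distribution $\nu$ on $\bbT$, there are a distribution $\alpha$ on $\bbT$ and vectors $b_O\in\mathbb{R}^{\bbV}$, $O\in\bbT$, such that for all $f\in\cC$,
\begin{gather}
rf(O)\leq\ip{b_O}{f}\quad\text{for all }O\in\bbT,\label{eq:upper}\\
\sum_O\nu(O)\ip{b_O}{f}\leq\ip{\alpha}{f},\label{eq:round}
\end{gather}
and
\begin{equation}\label{eq:size}
\max_O\|b_O\|_1\leq\Lambda,\qquad\sum_{S\in\bbV}\max_O|b_O(S)|\leq\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
The pairs $(\alpha,b)$ satisfying \eqref{eq:size} form a compact convex set, and \eqref{eq:upper}--\eqref{eq:round} are preserved under limits. So we may assume that $\nu$ has full support. Expectations in this proof are over $O\sim\nu$.

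\emph{Step 1: duality.} For $f_0\in\cC$ and $f_O\in\cC$, $O\in\bbT$, define
\[
\Psi=\ip{\alpha}{f_0}+\Ex\big[\ip{b_O}{f_O-f_0}-rf_O(O)\big].
\]
It suffices to find $(\alpha,b)$ for which $\Psi\geq0$ for all these functions. Indeed, setting all but one of them to zero gives \eqref{eq:upper} and \eqref{eq:round}.

Suppose that no such pair exists. The expression $\Psi$ is affine in the pair and linear in the functions. Both range over convex sets, and the first set is compact. By the minimax theorem, some fixed choice of the functions has $\max_{\alpha,b}\Psi<0$.

The maximum of $\ip{\alpha}{f_0}$ is $f_0^*$. Under the first constraint in \eqref{eq:size} alone, the maximum of $\Ex\ip{b_O}{d_O}$ is $\Lambda\Ex\|d_O\|_\infty$. Under the second alone, it is $\Gamma\max_S\Ex|d_O(S)|$. By linear programming duality, the maximum under both is the least sum of these two expressions over all splittings of the argument. Hence there is a splitting $f_O-f_0=d_O+e_O$ with
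\[
f_0^*+\Lambda\Ex\|d_O\|_\infty+\Gamma\max_S\Ex|e_O(S)|<r\,\Ex f_O(O).
\]
Put $v_O=f_O^*\geq f_O(O)$. The inequality forces $\Ex v_O>0$, so we may scale all the functions to have $\Ex v_O=1$. Then
\begin{equation}\label{eq:violation}
f_0^*+\Lambda\Ex\|d_O\|_\infty<r,\qquad \max_S\Ex|e_O(S)|\leq1/\Gamma.
\end{equation}

\emph{Step 2: a common scale.} Define the distribution $\nu'(O)=\nu(O)v_O$. On its support, let
\[
X_O=\big(f_0^*+\Lambda\|d_O\|_\infty\big)/v_O.
\]
By \eqref{eq:violation}, the mean of $X_O$ under $\nu'$ is less than $r$. Since $r+\epsilon/2\leq1$, Markov's inequality shows that $X_O\leq r+\epsilon/2$ with $\nu'$-probability at least $\epsilon/2$. On this event,
\[
\|d_O\|_\infty\leq\eta v_O,\qquad 0\leq f_0^*/v_O\leq r+\epsilon/2.
\]
Cover $[0,1]$ by at most $2M/\eta$ intervals of length $\eta/M$. The event contains a set $\mathcal G$ with $\nu'(\mathcal G)\geq\epsilon\eta/(4M)$ on which $f_0^*/v_O$ stays in one interval.

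Fix $P\in\mathcal G$ and put $\bar f=f_0/v_P$. For $O\in\mathcal G$, assumption $\mathbf{A_2}$ gives
\[
\|f_0/v_O-\bar f\|_\infty\leq Mf_0^*\,|1/v_O-1/v_P|\leq\eta.
\]
Say that $S$ \emph{exposes} $O$ if $|e_O(S)|>\eta v_O$. If $S$ does not expose $O\in\mathcal G$, then
\begin{equation}\label{eq:close}
|f_O(S)/v_O-\bar f(S)|\leq3\eta.
\end{equation}
Draw $O$ from $\nu'$ conditioned on $\mathcal G$. By Markov's inequality and \eqref{eq:violation}, any fixed $S$ exposes $O$ with probability at most
\[
\frac{\Ex|e_O(S)|}{\eta\,\nu'(\mathcal G)}\leq\frac{4M}{\Gamma\epsilon\eta^2}=\frac1Q.
\]

\emph{Step 3: exact agreement.} Let $z_O(S)=0$ if $S$ exposes $O$, and let $z_O(S)=\bar f(S)-f_O(S)/v_O$ otherwise. Define
\[
h_0=\bar f+\frac{3\eta}{\kappa}\psi,\qquad
h=\frac{f_O}{v_O}+\Big(\frac{3\eta}{\kappa}\psi+z_O\Big).
\]
By \eqref{eq:close} and $\mathbf{A_3}$, the function in parentheses belongs to $\cC$, and so it is nonnegative. Therefore $h\in\cC$ and $h^*\geq1$. Moreover, $h(S)=h_0(S)$ unless $S$ exposes $O$. This is a planted family of strength $Q$ with
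\[
h_0^*\leq r+\epsilon/2+3\epsilon/8<\rho(Q),
\]
a contradiction.
\end{proof}

We now prove the converse of Proposition~\ref{prop:lower}.

\begin{theorem}\label{thm:main}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$. Let $Q\geq1$, $0<\epsilon<\rho(Q)/5$ and $0<\zeta<1$. There is a scheme that uses at most
\[
Q\cdot\mathrm{poly}(M,1/\kappa,1/\epsilon)\cdot\ln^2(N/\zeta)
\]
evaluations and returns $\hat S\in\bbT$ and a number $B$ such that, for every $f\in\cC$, with probability at least $1-\zeta$,
\[
f^*\leq B\qquad\text{and}\qquad f(\hat S)\geq(\rho(Q)-5\epsilon)B.
\]
The polynomial is the same for all domains and classes.
\end{theorem}

\begin{proof}
Put
\begin{align*}
T&=\lceil100\Lambda^2M^2\epsilon^{-2}\ln(N/\zeta)\rceil,\\
m&=\lceil4\Gamma\Lambda M^2\epsilon^{-2}\ln(4NT/\zeta)\rceil.
\end{align*}
The scheme runs the polynomial rule for $T$ rounds, with the feasible strings as options. Round $t$ proceeds as follows.
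\begin{enumerate}
\item Apply Lemma~\ref{lem:dual} to $\nu_t$, obtaining $\alpha_t$ and $(b_O^t)$.
\item Draw $S_t\sim\alpha_t$ and evaluate $f(S_t)$.
\item Draw $Z_1,\ldots,Z_m$ independently from the distribution $\pi_t(S)\propto\max_O|b^t_O(S)|$ and evaluate them. Give each $O$ the payoff
\begin{equation}\label{eq:estimate}
\hat u_t(O)=\frac1m\sum_{j=1}^m\frac{b_O^t(Z_j)f(Z_j)}{\pi_t(Z_j)}.
\end{equation}
\end{enumerate}
Here $\pi_t$ is well defined, since \eqref{eq:upper} with $f=\psi$ shows that $b^t\neq0$. The scheme returns the best $S_t$ as $\hat S$, together with
\[
B=\frac{1}{(r-\epsilon)T}\max_O\sum_t\hat u_t(O).
\]
It makes $T(m+1)$ evaluations, which is within the stated count.

Given the past, each summand in \eqref{eq:estimate} has mean $u_t(O)=\ip{b_O^t}{f}$. By \eqref{eq:size}, its absolute value is at most $\Gamma Mf^*$, and its second moment is at most $\Gamma\Lambda M^2(f^*)^2$. Bernstein's inequality gives
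\[
\Pr\big[|\hat u_t(O)-u_t(O)|>\epsilon f^*\big]\leq2e^{-m\epsilon^2/(4\Gamma\Lambda M^2)}\leq\frac{\zeta}{2NT}.
\]
By Azuma's inequality, $\sum_t(\ip{\alpha_t}{f}-f(S_t))\leq\epsilon Tf^*$ except with probability $e^{-\epsilon^2T/2}\leq\zeta/2$. With probability at least $1-\zeta$, this inequality holds and all the estimates are within $\epsilon f^*$ of their means. Assume that this is so.

Applying \eqref{eq:upper} to an optimal string gives $(r-\epsilon)B\geq rf^*-\epsilon f^*$. Hence $B\geq f^*$.

All payoffs lie in $[-2\Lambda Mf^*,2\Lambda Mf^*]$. By \eqref{eq:regret} and \eqref{eq:round},
\begin{align*}
(r-\epsilon)B&\leq\frac1T\sum_t\ip{\nu_t}{\hat u_t}+\epsilon f^*\\
&\leq\frac1T\sum_t\ip{\alpha_t}{f}+2\epsilon f^*\leq f(\hat S)+3\epsilon f^*.
\end{align*}
Since $f^*\leq B$, we obtain $f(\hat S)\geq(r-4\epsilon)B$.
\end{proof}

The vectors in Lemma~\ref{lem:dual} do not depend on $f$. The objective may therefore change between rounds.

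\begin{theorem}\label{thm:online}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$, and let $Q\geq1$ and $0<\epsilon<\rho(Q)$. Let $f_1,\ldots,f_T\in\cC$ be an unknown fixed sequence with $f_t^*\leq1$. There is a scheme that chooses $S_t\in\bbT$, afterwards evaluates $f_t$ at one string in $\bbV$, and achieves
\[
\Ex\sum_tf_t(S_t)\geq(\rho(Q)-\epsilon)\max_{O\in\bbT}\sum_tf_t(O)-R_T
\]
with $R_T=5\Gamma M\sqrt{T\ln N}$. If $\bbV=\bbT$, a scheme that observes only $f_t(S_t)$ achieves this with $R_T=(1+5\Gamma\sqrt{\ln N})T^{3/4}$.
\end{theorem}

\begin{proof}
Use the rounds above with $m=1$ and $f=f_t$, omitting the evaluation in step 2. The payoffs are conditionally unbiased and bounded by $\Gamma M$. For each fixed $O$, inequalities \eqref{eq:round}, \eqref{eq:regret} and \eqref{eq:upper} give, in turn,
\begin{align*}
\Ex\sum_tf_t(S_t)&\geq\Ex\sum_t\ip{\nu_t}{\hat u_t}\geq\Ex\sum_t\hat u_t(O)-R_T\\
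&\geq r\sum_tf_t(O)-R_T.
\end{align*}

If $\bbV=\bbT$, let $\gamma=T^{-1/4}$. With probability $\gamma$, choose $S_t=Z_1$ and use the payoffs $\hat u_t/\gamma$. Otherwise draw $S_t\sim\alpha_t$ and use zero payoffs. The payoffs remain unbiased and are bounded by $\Gamma/\gamma$. The expected reward falls by at most $\gamma$ per round. The same calculation gives $R_T=\gamma T+5\Gamma\gamma^{-1}\sqrt{T\ln N}$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Assume $\mathbf{A_1}$--$\mathbf{A_3}$ and any one of the three hypotheses of Proposition~\ref{prop:lower}. For $0<\epsilon<\beta/6$, a string of value at least $(\beta-6\epsilon)f^*$ can be found with probability at least $1-\zeta$ using
\[
(q+1)\cdot\mathrm{poly}(M,1/\kappa,1/\epsilon)\cdot\ln^2(N/\zeta)
\]
evaluations. The ratio $\beta-2\epsilon$ is attainable online, as in Theorem~\ref{thm:online} with $Q=4(q+1)/\epsilon$.
\end{corollary}

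\begin{proof}
For this $Q$, Proposition~\ref{prop:lower} gives $\rho(Q)\geq\beta-\epsilon$. Apply Theorems~\ref{thm:main} and~\ref{thm:online}.
\end{proof}

\begin{remark}
In the verification hypothesis, the list may be chosen with complete knowledge of $f$, and it need not contain a good solution. By Remark~\ref{rem:margin}, the corollary applies to nonnegative submodular maximization, monotone or not, under every constraint that allows all singletons. Any ratio achieved there with polynomially many evaluations is achieved online up to $\epsilon$, with regret polynomial in $n$ and sublinear in $T$. Nothing is assumed about how the offline scheme works.
\end{remark}

\subsection{Separable Bounds}
For small budgets, the optimal ratio has an explicit description and an efficient scheme. In this subsection, $\bbT$, $\bbV$ and $\bbD$ consist of all nonempty strings of length at most $K$, $H$ and $L$, respectively. Symbols may repeat.

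The class is given by a finite list of \emph{patterns}. A pattern is an inequality $\sum_jc_jf(w_j)\geq0$ whose strings $w_j$ are written in $R\geq L$ variables. It must hold under every substitution of symbols, distinct or not, for the variables. We assume that the list includes prefix monotonicity, implies $\mathbf{A_2}$ with $M$ independent of $n$, and admits a function with $f^*>0$. We do not need $\mathbf{A_3}$.

Introduce a test alphabet with \emph{planted symbols} $y_1,\ldots,y_K$ and \emph{decoys} $x_{i,j}$ for $1\leq i\leq K$ and $1\leq j\leq R$. Let $\mathcal W$ be the set of strings of $K$ decoys. Let $\mathcal P_i$ be the set of pairs $(w,w')$ such that:
\begin{itemize}
\item $|w|\leq H$, and $w$ contains $y_i$ but no other planted symbol;
\item $w'$ results from replacing $y_i$ throughout $w$ by one decoy $x_{i,j}$ that does not occur in $w$.
\end{itemize}
Define $\sigma$ as the value of the finite linear program
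\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize }\ &v\\
\text{subject to }\ &\phi\text{ satisfies the patterns on the test alphabet},\\
&\phi(y_1\cdots y_K)=1,\quad\phi(w)\leq v\ \ (w\in\mathcal W),\\
&\phi(w)=\phi(w')\quad((w,w')\in\textstyle\bigcup_i\mathcal P_i).
\end{aligned}
\end{equation}
To see that it is feasible, take $f$ with an optimal string $o_1\cdots o_K$ of value one, and substitute $o_i$ for $y_i$ and for every $x_{i,j}$. Thus $0\leq\sigma\leq1$.

\begin{theorem}\label{thm:lp}
Let $n\geq\max\{3,K\}$.
\begin{enumerate}
\item $\rho(Q)\leq\sigma$ for $Q\leq\lfloor n/K\rfloor^2/H^2$. Hence schemes with $o(n^2)$ evaluations have ratio at most $\sigma+o(1)$.
\item For $0<\epsilon<\sigma$, a scheme with $O(\epsilon^{-2}n\log n)$ evaluations and real-number operations returns $\hat S$ and a bound of the form
\[
B=c+\sum_{i=1}^K\max_{s\in\bbS}c_i(s).
\]
The inequality $f^*\leq B$ always holds, and $f(\hat S)\geq(\sigma-\epsilon)B$ with probability at least $1-1/n$.
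\end{enumerate}
The implied constants depend on $K$, $H$, $L$ and the patterns.
\end{theorem}

\begin{proof}
1) By averaging, choose an optimal $\phi$ that is invariant under permutations of $x_{i,1},\ldots,x_{i,R}$ for each $i$. Split $\bbS$ into $K$ blocks of size at least $\lfloor n/K\rfloor$. Choose $o_i$ uniformly and independently from block $i$.

Any set of at most $R$ symbols can be mapped injectively into the test alphabet, sending $o_i$ to $y_i$ and the other symbols of block $i$ to decoys $x_{i,j}$. Let $h(S)$ be the value of $\phi$ on such an image of $S$. By invariance, the choice of map does not matter. Each instance of a pattern involves at most $R$ symbols, so $h\in\cC$. Also $h^*\geq1$.

Define $h_0$ in the same way, treating every symbol as a decoy. Then $h_0\in\cC$ and $h_0^*\leq\sigma$. The last constraint in \eqref{eq:lp} gives $h(S)=h_0(S)$ unless $S$ contains two different symbols $o_i$. For fixed $S\in\bbV$, this has probability at most $H^2/\lfloor n/K\rfloor^2$. The claim about schemes follows from Proposition~\ref{prop:lower}.

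2) Duality for \eqref{eq:lp} gives a distribution $\alpha$ on $\mathcal W$ and real multipliers $\mu_{w,w'}$ such that every $\phi$ satisfying the patterns obeys
\begin{multline}\label{eq:lpdual}
\sigma\phi(y_1\cdots y_K)\leq\sum_{w\in\mathcal W}\alpha(w)\phi(w)\\
+\sum_i\sum_{(w,w')\in\mathcal P_i}\mu_{w,w'}\big(\phi(w)-\phi(w')\big).
\end{multline}

Each stage $i$ runs its own polynomial rule on $\bbS$, with distribution $\nu_{i,t}$ in round $t$. In that round, assign to each decoy $x_{i,j}$ an independent draw from $\nu_{i,t}$. Let $w_t$ denote the resulting image of a string of decoys $w$. If $w$ contains $y_i$, write $w_t[s]$ for its image when $s$ replaces $y_i$. Compute
\begin{align*}
a_t&=\sum_{w\in\mathcal W}\alpha(w)f(w_t),\\
u_{i,t}(s)&=\sum_{(w,w')\in\mathcal P_i}\mu_{w,w'}\big(f(w_t[s])-f(w'_t)\big),
\end{align*}
and give stage $i$ the payoffs $u_{i,t}$. A round costs $O(n)$. After $T$ rounds, return the best of the strings $w_t$ with $w\in\mathcal W$, and set
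\[
B=\frac1{\sigma T}\Big(\sum_ta_t+\sum_i\max_s\sum_tu_{i,t}(s)\Big).
\]

Let $o_1\cdots o_K$ be optimal. Composing $f$ with the substitution of round $t$, extended by $y_i\mapsto o_i$, gives a function that satisfies the patterns. So \eqref{eq:lpdual} yields $\sigma f^*\leq a_t+\sum_iu_{i,t}(o_i)$. Averaging over $t$ proves $f^*\leq B$.

The decoy that replaces $y_i$ in $w'$ is absent from $w$. Hence, given the past, $w'_t$ has the same law as $w_t[s]$ with an independent $s\sim\nu_{i,t}$. The sums $\sum_i\ip{\nu_{i,t}}{u_{i,t}}$ are therefore martingale differences.

We have $|u_{i,t}|\leq U_if^*$ with $U_i=2M\sum_{\mathcal P_i}|\mu_{w,w'}|$. Put $U=\sum_iU_i$. By Azuma's inequality, the martingale differences add up to at most $Uf^*\sqrt{2T\ln n}$, with probability at least $1-1/n$. Applying \eqref{eq:regret} to every stage then gives
\[
\sigma B\leq f(\hat S)+7Uf^*\sqrt{(\ln n)/T}.
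\]
Take $T=1+\lfloor49U^2\epsilon^{-2}\ln n\rfloor$ and use $f^*\leq B$.
\end{proof}

\begin{remark}
The bound $B_s$ of \cite{vanover} is the case $c=0$ and $c_i=f$. On this domain it always certifies at least $1/K$. For the string submodular functions of that paper, $\sigma=1/K$, so $B_s$ has the optimal worst-case ratio among subquadratic schemes. To see that $\sigma\leq1/K$, let $k(w)$ count the distinct symbols in the longest prefix of $w$ made of planted symbols, and put $\phi(w)=\max\{1,k(w)\}/K$ for $w\neq\varnothing$.
\end{remark}

\begin{remark}
The exponent two cannot be raised in general. For objectives that add a nonnegative reward for each pair of consecutive symbols, rewarding only the pairs $y_iy_{i+1}$ gives $\sigma=0$. Yet dynamic programming is exact after $n^2$ evaluations.
\end{remark}

\subsection{A Counterexample}
For monotone submodular set functions, \cite{vanover} examines a claim of \cite{conforti} that the greedy ratio is at least $1-\alpha_G'(K-1)/K$, where
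\[
\alpha_G'=\max_{j\notin G_{K-1},\,f(j)>0}\big(1-\Delta(G_{K-1}j)/f(j)\big).
\]
That paper shows that the proof fails, and leaves the inequality itself undecided. The inequality is false.

Let $K=4$ and $\bbS=\{x,y,z,u,v\}$, with every set of size at most four feasible. Let $x,y,z$ cover $\{2,3,4,5\}$, $\{1,2,3\}$ and $\{4,5,6\}$, respectively. Let $f(S)$ be twice the number of covered points, plus $|S\cap\{u,v\}|$. The greedy scheme takes $x$, then $y$ and $z$, then one of $u,v$, for a value of $13$. The increments of $u$ and $v$ never change, so $\alpha_G'=0$ and the claimed ratio is one. However, $f(\{y,z,u,v\})=14$.

\section{Applications}
We now separate \emph{evaluating} past the horizon from \emph{assuming} past it. In both applications, $K\geq2$ and every string of length at most $K$ is feasible. Both greedy guarantees below use only feasible evaluations. By Corollary~\ref{cor:equiv} with $\bbV=\bbT$, they also hold, up to $\epsilon$, for changing objectives with bandit feedback.

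\subsection{Submodularity for $d$ Steps Past the Horizon}
Let $L=K+d$ with $0\leq d\leq K$. Assume the subsequence conditions of \cite{alaei},
\begin{equation}\label{eq:subseq}
f(AC)\leq f(AuC),\qquad\Delta(AuCs)\leq\Delta(ACs),
\end{equation}
only when the strings involved have length at most $L$. A set function that is monotone submodular on sets of size at most $L$ satisfies \eqref{eq:subseq}, when applied to the set of symbols in a string. Put $\theta=1-1/K$, $m_t=\min\{K,L-t\}$, and
\[
\omega=\frac{d(d-1)}{K(K-1)},\qquad\beta_{K,d}=1-\frac{1+\omega}{2}\,\theta^d.
\]

\begin{theorem}\label{thm:horizon}
For this class, let $B=\min_{0\leq t<K}B_t$, where
\[
B_t=f(G_t)+[f(G_t)-f(G_d)]_++m_t\delta_{t+1}.
\]
Then $f^*\leq B$ and $f(G_K)\geq\beta_{K,d}B$. Conversely, for $n\geq KL$ and every integer $0\leq p<K$,
\[
\rho(Q)\leq\frac{\beta_{K,d}}{1-p/K}\quad\text{whenever }Q\leq\Big(\frac{n}{KL}\Big)^{p+2}.
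\]
The converse holds even for set functions and with $\bbV=\bbD$.
\end{theorem}

\begin{proof}
\emph{The bound.} We use a hybrid argument like those for $k$-submodular functions \cite{ward,iwata}. Let $J_t$ be $G_t$ followed by the last $m_t$ symbols of an optimal string of length $K$. Then $|J_t|\leq L$ and $f(J_0)=f^*$.

For $t<d$, passing to $J_{t+1}$ only inserts a symbol, which loses nothing. For $t\geq d$, we first delete the symbol following $G_t$. By \eqref{eq:subseq}, no later increment decreases, so the loss is at most $\delta_{t+1}$. Thus
\[
f^*-[f(G_t)-f(G_d)]_+\leq f(J_t)\leq f(G_t)+m_t\delta_{t+1},
\]
which proves $f^*\leq B_t$.

For $t<d$, the inequality $B\leq B_t$ gives $\delta_{t+1}\geq(B-f(G_t))/K$. Hence $B-f(G_d)\leq\theta^dB$. For $t\geq d$, put $e_t=B+f(G_d)-2f(G_t)$. Then $B\leq B_t$ gives
\[
e_{t+1}\leq(1-2/m_t)e_t\qquad(d\leq t<K).
\]
If $d\geq1$, these factors are nonnegative and their product is $\omega$, so $e_K\leq\omega e_d$. If $d=0$, the factor at $t=K-2$ is zero, so $e_K\leq e_{K-1}\leq0=\omega e_d$. In both cases,
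\[
2f(G_K)=2B-e_d-e_K\geq2B-(1+\omega)\theta^dB.
\]

\emph{The planted family.} Let $\lambda_1=1/K$ and $\lambda_{i+1}=\lambda_i(1-1/m_i)$ for $1\leq i<L$. Then $\lambda_L=0$, and we set $\lambda_{L+1}=0$. For $a+b\leq L$ and $b\leq K$, define
\[
F(a,b)=\lambda_1+\cdots+\lambda_a+b\lambda_{a+1}.
\]
The increment of $F$ in $b$ is $\lambda_{a+1}$. Its increment in $a$ is $\lambda_{a+1}(1-b/m_{a+1})$, or zero if $a=L-1$. Within the domain, both are nonnegative and nonincreasing in $a$ and $b$. They coincide when $b=0$.

We have $\lambda_i=\theta^{i-1}/K$ for $i\leq d$, and $\lambda_i=\theta^d(L-i)/(K(K-1))$ for $d<i\leq L$. Summing gives
\[
F(K,0)=1-\theta^d+\theta^d(1-\omega)/2=\beta_{K,d}.
\]

As in \cite{nw}, we hide the first few planted symbols. Let
\[
\tau(a,b)=(a+\min\{b,p\},\ b-\min\{b,p\}).
\]
This map preserves the coordinatewise order and the sum of the coordinates. Each increment of $F\circ\tau$ at $(a,b)$ equals the corresponding increment of $F$ at $\tau(a,b)$. For $b<p$, this uses the coincidence noted above.

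For a uniformly random $K$-subset $O$ of $\bbS$, the set function
\[
h(S)=\frac{F(\tau(|S\setminus O|,|S\cap O|))}{1-p/K}
\]
is therefore monotone submodular on sets of size at most $L$. Since $F(p,K-p)\geq F(0,K-p)=1-p/K$, we have $h^*\geq1$. Let $h_0(S)=F(|S|,0)/(1-p/K)$, which also belongs to the class. The two functions agree unless $|S\cap O|\geq p+2$. For $|S|\leq L$, this has probability at most $(KL/n)^{p+2}$.
\end{proof}

The case $p=0$ shows that $\beta_{K,d}$ is the exact ratio for subquadratic budgets. If $K\to\infty$ and $d/K\to\mu$, then
\[
\beta_{K,d}\to1-\tfrac12(1+\mu^2)e^{-\mu}.
\]
Taking $n=2KL$ and $p$ a small fraction of $K$ shows that any fixed improvement requires $2^{\Omega(K)}$ evaluations. The endpoint $\mu=1$ is the classical $1-e^{-1}$, and the endpoint $\mu=0$ agrees with the $k$-submodular threshold for large $k$ \cite{iwata}.

For this class, then, evaluations past the horizon do not improve the worst-case ratio, whereas assumptions past the horizon do. Also $B_0=B_s$, so $B$ refines the bound of \cite{vanover} without further evaluations.

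\subsection{String Submodularity Within the Horizon}
The conditions used in \cite{streeter,zhang} are weaker than \eqref{eq:subseq}:
\begin{equation}\label{eq:prefix}
\max\{f(A),f(C)\}\leq f(AC),\qquad\Delta(ACs)\leq\Delta(As).
\end{equation}
They say nothing about inserting a symbol in the middle of a string, so the preceding hybrid argument is unavailable.

\begin{theorem}\label{thm:prefix}
Suppose that \eqref{eq:prefix} holds for strings of length at most $K$. The greedy increments determine a bound $B\geq f^*$, computable in $O(K^2)$ operations, with $f(G_K)\geq B/(1+e)$.
\end{theorem}

\begin{proof}
For $0\leq k<K$, let $W_k$ be the largest value of a string of length $K$ with prefix $G_k$. Then $W_0=f^*$ and $W_k\leq f(G_k)+(K-k)\delta_{k+1}$.

Suppose that $k,k'<K$ and $k+k'\leq K$. Deleting the last $k'$ symbols of a string attaining $W_k$ loses at most $k'\delta_{k+1}$. Placing $G_{k'}$ in front of the remainder loses nothing. Hence $W_k\leq W_{k'}+k'\delta_{k+1}$. It follows that
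\begin{equation}\label{eq:path}
f^*\leq\sum_{j=1}^{\ell}k_j\delta_{k_{j-1}+1}+f(G_{k_\ell})+(K-k_\ell)\delta_{k_\ell+1}
\end{equation}
whenever $0=k_0<\cdots<k_\ell<K$ and $k_{j-1}+k_j\leq K$ for all $j$. Let $B$ be the least right-hand side. This is a shortest-path computation on $K$ nodes.

We bound $B$ by randomized geometric growth, as in online bidding \cite{chrobak}. Let $\xi$ be uniform on $(0,1)$, and put $t_j=Ke^{\xi-j}/(1+e)$ for $j\geq0$. Then $t_j+t_{j+1}<K$ and $K-t_0<et_0$. Use the distinct integers $\lfloor t_j\rfloor$, in increasing order, in \eqref{eq:path}.

Write $\delta(t)=\delta_{\lfloor t\rfloor+1}$. The step from $\lfloor t_j\rfloor$ to $\lfloor t_{j-1}\rfloor$ costs at most $et_j\delta(t_j)$. The last two terms of \eqref{eq:path} total at most $f(G_K)+et_0\delta(t_0)$. Since $dt_j=t_j\,d\xi$ and the ranges of the $t_j$ are disjoint,
\begin{align*}
B&\leq f(G_K)+e\,\Ex\sum_{j\geq0}t_j\delta(t_j)\\
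&\leq f(G_K)+e\int_0^K\delta(t)\,dt=(1+e)f(G_K).\qedhere
\end{align*}
\end{proof}

The planted families of Theorem~\ref{thm:horizon} with $d=0$ satisfy \eqref{eq:prefix}. The optimal asymptotic ratio for this class therefore lies between $1/(1+e)$ and $1/2$. We have not determined its exact value.

\section{Conclusion and Future Work}
For convex classes with a margin, planted families determine the optimal ratio at every evaluation budget, up to the overhead in Theorem~\ref{thm:main}. That ratio is reached through linear upper bounds, and it survives changes of the objective over time. For classes given by patterns and subquadratic budgets, it is the value of a finite linear program, and separable bounds suffice to certify it. Three questions remain: whether the margin assumption can be removed from Theorem~\ref{thm:main}, for which domains Lemma~\ref{lem:dual} can be implemented in polynomial time, and what the optimal ratio is under \eqref{eq:prefix} within the horizon.

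\end{document}
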